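# How many averages does a sub-Gaussian mean estimator need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust risk estimator behind Holland's PAC-Bayesian bounds is one sample average of a fixed continuous function, but that function must be matched to the location and scale of the data. We ask how many fixed averages are needed when both are unknown. For sub-Gaussian deviations at confidence $1-\delta$ under finite variance alone, we show that order $\sqrt{\log(1/\delta)}$ averages are sufficient, and that they are necessary once the sample size $n$ exceeds a multiple of $\log^2(1/\delta)$. A known variance bound lowers the count to $1+\sqrt{\log(1/\delta)/\log n}$. Restricting to sample moments, or to any smooth functions, raises it to $\log(1/\delta)/\log\log(1/\delta)$. All three counts are tight up to constants.

## 1 Introduction

Under a finite variance assumption, the deviations of the empirical mean can grow polynomially in $1/\delta$, whereas other estimators have deviations of Gaussian order [4, 6]. To bring this improvement into PAC-Bayesian theory, Holland [10] replaces the empirical risk by an average of softly truncated losses, following Catoni and Giulini [5]. His estimator is still an average: it is accumulated in one pass, ignores the order of the data, and can be merged across samples by addition. However, it needs a bound on the raw second moment, and its error scales with that bound. His centered variant reduces the dependence on location by using one average to choose the function in a second, a device also used by Whitehouse et al. [20].

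Estimators that adapt to both location and scale have a different form. Median-of-means [1, 13] keeps order $\log(1/\delta)$ block sums and depends on how the data are ordered. The trimmed mean [15] uses order statistics. The estimator of Lee and Valiant [12] attains the optimal constant by computing a center and a scale before it reweights the data (see also [18]). Separately, short vectors of averages have been studied as summaries for quantile estimation [7], for compressive learning [8], and for representing functions of sets, where representing all continuous symmetric functions of $n$ points takes $n$ averages [19]. Since $n$ power sums determine the sample, $n$ averages certainly support a sub-Gaussian estimator. We know of no earlier upper bound that is free of $n$, and of no lower bound that grows with $1/\delta$.

Here we determine the number of averages up to a constant factor. It is the square root of the number of sums kept by median-of-means. Our estimator uses a few sample moments to cancel very distant observations, and a few Weierstrass-type functions to read the empirical characteristic function at whatever scale the data have. Section 2 sets up the problem and states the main result. Section 3 constructs the estimator, and section 4 proves the lower bounds. Four technical lemmas are proved in the appendix.

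## 2 Mean estimation based on averages

Let $x_1,\ldots,x_n$ be independent copies of a real random variable $x\sim\mu$ with mean $\theta$ and variance $\sigma^2<\infty$. Fix $0<\delta\le 1/e$ and write $L:=\log(1/\delta)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

Let $\psi(u)=u-u^3/6$ for $|u|\le\sqrt2$, and $\psi(u)=\operatorname{sign}(u)\,2\sqrt2/3$ otherwise. This function satisfies [5]
$$-\log(1-u+u^2/2)\le\psi(u)\le\log(1+u+u^2/2).\tag{1}$$
With enough prior knowledge, one average suffices.

**Theorem 1** (One average under a known second moment [10]). *If $\mathbf E x^2\le M$ and $s^2=nM/(2L)$, then with probability at least $1-2\delta$,*
$$\Big|\frac sn\sum_{i=1}^n\psi(x_i/s)-\theta\Big|\le\sqrt{2ML/n}.$$

We keep this form, but allow several averages and arbitrary post-processing.

**Definition 2.** For $m\ge1$, an *$m$-average estimator* is a statistic
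$$\widehat x=g\Big(\frac1n\sum_{i=1}^n\Phi(x_i)\Big),$$
where $\Phi:\mathbb R\to\mathbb R^m$ is continuous and $g$ is Borel. The coordinates of $\Phi$ are its *features*. Both maps may depend on $n$ and $\delta$, but not on $\mu$. The estimator has *factor $A$* if
$$\mathbf P\big\{|\widehat x-\theta|>A\sigma\sqrt{L/n}\big\}\le\delta$$
for every $\mu$ of finite variance. It has *factor $A$ given $\bar\sigma$* if the same holds, with $\bar\sigma>0$ in place of $\sigma$, for every $\mu$ with $\sigma\le\bar\sigma$.

Our main result is the following.

**Theorem 3** (Number of averages). *Let $A\ge100$ and $n\ge250A^3L^2$. The least $m$ for which there is an $m$-average estimator*

1. *with factor $A$ satisfies $m\asymp1+\sqrt{L/\log A}$;*
2. *with factor $A$ given $\bar\sigma$ satisfies $m\asymp1+\sqrt{L/\log n}$;*
3. *with factor $A$ and infinitely differentiable features satisfies $m\asymp1+L/\log(AL)$.*

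*In the first two cases the upper bound is attained by $C^2$ features. In the third it is attained by $x,x^2,\ldots,x^m$.*

Thus, for fixed $m$, small $\delta$ and large enough $n$, the best factor is $\delta^{-\Theta(1/m^2)}$. Smooth features achieve only $\delta^{-\Theta(1/m)}$.

*Remark 4.* Some regularity of $\Phi$ is needed for the question to have content. There are injective Borel functions whose values are linearly independent over the rationals [14], and one average of such a function determines the whole sample up to order.

## 3 A new estimator using lacunary features

**Notation.** Put $\ell:=\log(3/\delta)$, so that $1<\ell\le2.1L$. Write $P_n$ for the empirical distribution and $\varphi_P(\omega):=\int e^{\mathrm i\omega x}\,dP(x)$. Given an integer $k\ge1$ and any $\omega_0>0$, set
$$K:=e^{\ell/k},\qquad\lambda:=e^3K^3,\qquad B:=\lambda^{1/k}=\exp\Big(\frac3k+\frac{3\ell}{k^2}\Big),\qquad\Omega:=\{\omega_0B^r:r\in\mathbb Z\}.$$

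**Estimator definition.** Let $E(y):=e^{\mathrm iy}-1-\mathrm iy+y^2/2$, and define
$$V(y):=\sum_{j\ge0}\lambda^{-5j/2}e^{\mathrm i\lambda^jy},\qquad U(y):=\sum_{j\ge1}\lambda^{5j/2}E(\lambda^{-j}y),\qquad W:=V+U.$$
Both series converge locally uniformly, as do their first two derivatives. The function $W$ is of Weierstrass–Mandelbrot type [3]. Shifting the summation index gives
$$W(\lambda y)=\lambda^{5/2}\big(W(y)-1-\mathrm iy+y^2/2\big).\tag{2}$$

We use $m=6k+5$ features: the powers $x,\ldots,x^{4k+5}$, and the real and imaginary parts of $W(\omega_0B^rx)$ for $0\le r<k$. By (2), their averages determine $\int W(\omega x)\,dP_n$ for *every* $\omega\in\Omega$.

The averaged powers also determine a finitely supported probability measure $Q$ with the same first $4k+5$ moments as $P_n$. We take the Gauss quadrature rule of $P_n$ with $2k+3$ nodes [17, §3.4]. If the sample has fewer than $2k+3$ distinct values, these moments determine $P_n$, and we take $Q=P_n$. From the averages we can therefore compute
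$$F(\omega):=\int W(\omega x)\,dP_n-\int U(\omega x)\,dQ,\qquad\omega\in\Omega.$$

We will show that $F(\omega)$ is close to $V(\omega\theta)$ for all frequencies below an unknown threshold. Accordingly, define the nested sets
$$\mathcal C_\omega:=\big\{t\in\mathbb R:\ |F(\omega')-V(\omega't)|\le15\ell/n\ \text{ for all }\omega'\in\Omega,\ \omega'\le\omega\big\},\qquad\omega\in\Omega.$$
Let $\widehat x$ be the smallest point common to all the non-empty $\mathcal C_\omega$, and let $\widehat x=0$ if all are empty.

The empirical characteristic function was used for robust mean estimation by Bahmani [2], with access to the full sample. Refining a location along a geometric sequence of frequencies is familiar from phase estimation [11].

**High-probability deviation bounds.** We first check the last step of the construction.

**Lemma 5.** *If $n\ge32B\ell$, then each $\mathcal C_\omega$ is compact, with diameter at most $32\ell/(n\omega)$.*

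*Proof.* Since $\lambda^{3/2}>90$, for $|a-b|\le1$ we have
$$|V(a)-V(b)|\ge2\sin\frac{|a-b|}2-\frac{|a-b|}{\lambda^{3/2}-1}\ge0.94\,|a-b|.\tag{3}$$
Take $t,t'\in\mathcal C_\omega$. Let $\omega'$ be the largest element of $\Omega$ with $\omega'\le\omega$ and $\omega'|t-t'|\le1$. By (3),
$$\omega'|t-t'|\le\frac{30\ell}{0.94\,n}<\frac{32\ell}n\le\frac1B.$$
If $\omega'<\omega$, then $B\omega'$ would also qualify. Hence $\omega'=\omega$, which gives the diameter bound. The sets are closed because $V$ is continuous. ∎

In particular $\widehat x$ is well defined. It is a Borel function of the averages, since the compact sets $\mathcal C_\omega$ are defined by countably many inequalities that are continuous in $t$ and Borel in the averages.

The next lemma says that moments determine the characteristic function at low frequencies, even when $k$ observations lie arbitrarily far away.

**Lemma 6.** *Let $P$ and $Q$ be probability measures with equal, finite moments up to order $4k+4$. Suppose that $P$ is supported on $S\cup[-k/5,k/5]$, where $S$ has at most $k$ points. Then*
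$$|\varphi_P(1)-\varphi_Q(1)|\le\int_{\mathbb R\setminus S}(y/k)^4\,dP(y).$$

The truncation $\psi$ enters only in the analysis, where we are free to center it at the true mean.

**Lemma 7.** *Fix $s>0$ with $s^2\ge n\sigma^2/\ell$. With probability at least $1-\delta$, the following hold for all $\omega>0$:*
$$|\varphi_{P_n}(\omega)-e^{\mathrm i\omega\theta}|\le\frac{11\ell}n\max\{1,\omega s\}^2,\tag{4}$$
$$|\varphi_{P_n}(\omega)-\varphi_Q(\omega)|\le\frac{3\ell}n\Big(\frac{K\omega s}k\Big)^4\qquad\text{if }K\omega s\le k/5.\tag{5}$$

*Proof.* Put $u_i=(x_i-\theta)/s$, so that $\mathbf Eu_i=0$ and $\mathbf Eu_i^2\le\ell/n$. Then $\mathbf E\prod_i(1+u_i^2)\le e^\ell$, and (1) gives $\mathbf E\exp(\pm\sum_i\psi(u_i))\le e^{\ell/2}$. By Markov's inequality, outside an event of probability at most $3e^{-\ell}=\delta$,
$$\sum_i\log(1+u_i^2)\le2\ell,\qquad\Big|\sum_i\psi(u_i)\Big|\le2\ell.$$
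The first bound implies that $\sum_i\min\{u_i^2,1\}\le2\ell/\log2\le3\ell$. It also implies that fewer than $k$ of the $|u_i|$ exceed $K$.

Write $t=\omega s$. Treating $|u|\le1$ and $|u|>1$ separately, we find
$$|e^{\mathrm itu}-1-\mathrm it\psi(u)|\le3\max\{1,t\}^2\min\{u^2,1\}.$$
Summing over the sample gives $|\sum_ie^{\mathrm itu_i}-n|\le9\ell\max\{1,t\}^2+2\ell t$, which implies (4).

For (5), apply Lemma 6 to the images of $P_n$ and $Q$ under $x\mapsto\omega(x-\theta)$, with $S=\{tu_i:|u_i|>K\}$. Then use $u^4\le K^4\min\{u^2,1\}$ for $|u|\le K$. ∎

**Theorem 8** (Upper bound). *If $n\ge32B\ell$, then for every $\mu$ of finite variance, the estimator built from $6k+5$ averages satisfies*
$$|\widehat x-\theta|\le32\exp\Big(\frac3k+\frac{3\ell}{k^2}\Big)\,\sigma\sqrt{\frac\ell n}$$
*with probability at least $1-\delta$. In particular, at most $24\sqrt\ell+11$ averages give error at most $82\sigma\sqrt{\ell/n}$ whenever $n\ge82\ell$.*

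*Proof.* Suppose $\sigma>0$. Take $s=\sigma\sqrt{n/\ell}$ and work on the event of Lemma 7. Since $P_n$ and $Q$ agree on quadratics,
$$F(\omega)-V(\omega\theta)=\sum_{j\ge0}\lambda^{-5j/2}\big(\varphi_{P_n}(\lambda^j\omega)-e^{\mathrm i\lambda^j\omega\theta}\big)+\sum_{j\ge1}\lambda^{5j/2}(\varphi_{P_n}-\varphi_Q)(\lambda^{-j}\omega).$$
Let $\omega s\le1$. We bound the first sum by (4). Because $\lambda\ge5K$, we can bound every term of the second by (5). This gives
$$|F(\omega)-V(\omega\theta)|\le\frac\ell n\Big(\frac{11}{1-\lambda^{-1/2}}+\frac{3K^4}{\lambda^{3/2}-1}\Big)\le\frac{15\ell}n.$$

Let $\omega_*$ be the largest element of $\Omega$ with $\omega_*s\le1$. Then $\theta\in\mathcal C_{\omega_*}$, and hence $\widehat x\in\mathcal C_{\omega_*}$ too. By Lemma 5,
$$|\widehat x-\theta|\le\frac{32\ell}{n\omega_*}.\tag{6}$$
The claim follows from $\omega_*>1/(Bs)$.

If $\sigma=0$, then almost surely (4) and (5) hold for every $s>0$, and (6) gives $\widehat x=\theta$. For the last statement, take $k=\lceil4\sqrt\ell\rceil$, so that $B\le e^{15/16}$. ∎

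The square root comes from a balance. Order $k$ moments cancel $k$ distant observations. With high probability, all other observations lie within order $\ell/k$ doublings of the scale $s$, and covering these doublings takes order $\ell/k$ further averages.

**Two variants.** The same argument covers a known variance bound, and estimators that see only sample moments.

**Proposition 9** (Known variance bound). *Let $\sigma\le\bar\sigma$ and $n\ge32B\ell$, and choose $\omega_0=\sqrt{\ell/n}/\bar\sigma$. Then $|\widehat x-\theta|\le32\bar\sigma\sqrt{\ell/n}$ with probability at least $1-\delta$.*

*Proof.* Take $s=1/\omega_0$ in the preceding proof. Then $\omega_*=\omega_0$ in (6). ∎

**Proposition 10** (Moments only). *If $n\ge64\ell$, there is a function $\widehat x$ of the first $4k+5$ sample moments such that, for every $\mu$ of finite variance, with probability at least $1-\delta$,*
$$|\widehat x-\theta|\le64\max\{1,5e^{\ell/k}/k\}\,\sigma\sqrt{\ell/n}.$$

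*Proof.* Define $\widehat x$ as before, but with $F=\varphi_Q$, $V(y)=e^{\mathrm iy}$ and $B=2$. Inequality (3) and Lemma 5 remain valid. By (4) and (5), we have $|F(\omega)-V(\omega\theta)|\le15\ell/n$ whenever $\omega s\le\min\{1,k/(5K)\}$. Apply (6) at the largest such $\omega\in\Omega$. ∎

*Remark 11* (A PAC-Bayesian bound without tuning). Let $\nu$ be a positive prior on a countable model, and put $\ell_h=\log(3/(\nu(h)\delta))$. Let $\widehat R(h)$ be the estimator of Theorem 8, applied at level $\nu(h)\delta$ to losses $l(h;z_i)$ of finite variance. By a union bound, with probability at least $1-\delta$, every $h$ with $82\ell_h\le n$ satisfies
$$|R(h)-\widehat R(h)|\le82\sqrt{\operatorname{var}(l(h;z))\,\ell_h/n}.$$
This is an analogue of the pre-theorem in [10], with a larger constant. It has the variance in place of the second moment and needs no moment bound as input. It uses $O(\sqrt{\ell_h})$ empirical risks of fixed transforms of the loss.

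## 4 Lower bounds for heavy-tailed data

Each lower bound constructs two samples with exactly the same averages. Each sample has probability greater than $\delta$ under a suitable distribution, and the two means are too far apart for a single output to serve both.

Fix a continuous $\Phi:\mathbb R\to\mathbb R^m$ and a compact interval $I$. A *chord* over $I$ is a vector $\Phi(b)-\Phi(a)$ with $a,b\in I$, possibly equal. The convex hull $\mathcal D(I)$ of the chords is compact and symmetric.

Linear algebra produces relations among chords with real coefficients, whereas samples have integer multiplicities. The first lemma bridges this gap. Its proof adapts the halving arguments of Hobby and Rice [9] and Stromquist and Woodall [16].

**Lemma 12** (Exact rounding). *If $v_1,\ldots,v_r$ are chords over $I$ and $|w_j|\le1$, then $\sum_jw_jv_j$ is a sum of $r+m$ chords over $I$.*

**Lemma 13** (Cost of a sample). *Consider a sample of size $n$ with $n_j\ge1$ copies of $y_j$ for $j=1,\ldots,r$, and all other entries equal to $y_0$. The $y_j$ need not be distinct. Given $\gamma_j\in(0,1]$, let $\mu$ put mass $\gamma_jn_j/n$ at $y_j$ and the remaining mass at $y_0$. Then $n$ draws from $\mu$ form a permutation of this sample with probability at least $e^{-\mathrm{cost}}$, where*
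$$\mathrm{cost}:=\sum_{j=1}^r\Big(n_j\log\frac1{\gamma_j}+1+\frac12\log n_j\Big).$$

Together, these lemmas allow a few outliers to conceal a shift of all the other observations.

**Lemma 14.** *Let $3m\le n$, let $I$ have length $\rho$, and let $a,b\in I$ satisfy $n(\Phi(b)-\Phi(a))\in\mathcal D(I)$. Let $\gamma\in(0,1]$ satisfy $3m\log(e/\gamma)<L$. Then there are two distributions such that:*

- *their variances are at most $3m\gamma\rho^2/n$;*
- *their means are within $3m\gamma\rho/n$ of $a$ and $b$, respectively;*
- *some value of $n^{-1}\sum_i\Phi(x_i)$ has probability greater than $\delta$ under both.*

*Proof.* By Carathéodory's theorem, $(n-3m)(\Phi(b)-\Phi(a))$ is a convex combination of $m+1$ chords. By Lemma 12, padding with zero chords if needed, it is a sum of $3m$ chords $\Phi(b_j)-\Phi(a_j)$. Thus
$$(n-3m)\Phi(b)+\sum_{j=1}^{3m}\Phi(a_j)=(n-3m)\Phi(a)+\sum_{j=1}^{3m}\Phi(b_j).$$
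Apply Lemma 13 to the sample on each side, with $n_j=1$, $\gamma_j=\gamma$, and $y_0=b$ or $y_0=a$. Each resulting distribution has mass at most $3m\gamma/n$ away from $y_0$, all within distance $\rho$ of it. ∎

**A motivating case.** When the variance is known, the pigeonhole principle supplies $a$ and $b$.

**Theorem 15.** *Let $A\ge1$ and $n\ge\max\{2,A^2L\}$. Any $m$-average estimator with factor $A$ given $\bar\sigma$ has $m^2\log n\ge cL$.*

*Proof.* Rescale so that $\bar\sigma=1$. The permitted error is then at most $1$. We may assume $3m\le n$, since otherwise $m>L/3$.

Put $R=(3n)^m$ and $I=[0,5R]$. The $R+1$ vectors $\Phi(5t)-\Phi(0)$, for $t=0,\ldots,R$, lie in $\mathcal D(I)$. This set is the unit ball of a normed space of dimension at most $m$. By comparing volumes, at most $(1+2n)^m\le R$ of its points can have pairwise distances greater than $1/n$. So there are $a,b\in I$ with $|a-b|\ge5$ and $n(\Phi(b)-\Phi(a))\in\mathcal D(I)$.

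Take $\gamma=1/(75mR^2)$. If Lemma 14 applied, it would give two distributions with variance at most $1$ and means at least $3$ apart. A single output would have to be within $1$ of both means, which is impossible. Therefore
$$L\le3m\log(75emR^2)\le Cm^2\log n.\qquad∎$$

**Smooth features.** When the variance is unknown, the data may be concentrated on an interval so short that smooth features behave like polynomials.

**Theorem 16.** *Let $A\ge1$ and $n\ge L$. If an $m$-average estimator has factor $A$, and $\Phi$ is $C^{m+1}$ on some open interval, then $m\ge cL/\log(2AL)$.*

*Proof.* We may assume $3m\le L$. Let $d\in\{0,\ldots,m\}$ be maximal such that $\Phi'(a),\ldots,\Phi^{(d)}(a)$ are linearly independent at some point $a$ of the interval. Near $a$, the derivative $\Phi^{(d+1)}$ is a combination of $\Phi',\ldots,\Phi^{(d)}$ with continuous coefficients. By uniqueness for linear differential equations, $\Phi'$ stays in the span of $\Phi'(a),\ldots,\Phi^{(d)}(a)$. Hence, near $a$,
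$$\Phi(x)-\Phi(a)=\sum_{p=1}^df_p(x)\,\Phi^{(p)}(a),\qquad f_p^{(q)}(a)=\mathbf 1\{p=q\}\quad(0\le q\le d).$$
As $r\downarrow0$, the functions $u\mapsto r^{-p}f_p(a+ru)$ converge to $u^p/p!$ in $C^1[-1,1]$.

Bernstein's inequality states that $|h'(u)|\le d(1-u^2)^{-1/2}\max_{[-1,1]}|h|$ for polynomials $h$ of degree at most $d$. The convergence above is uniform over linear combinations with bounded coefficients. So for small enough $r$, every function $f(u)=\langle\xi,\Phi(a+ru)-\Phi(a)\rangle$ satisfies
$$\max_{|u|\le1/2}|f'(u)|\le2m\max_{|u|\le1}|f(u)|.$$
Set $I=[a-r,a+r]$ and $b=a+r/(2mn)$. For every $\xi$ we get
$$n\langle\xi,\Phi(b)-\Phi(a)\rangle\le\max_{v\in\mathcal D(I)}\langle\xi,v\rangle.$$
By separation, $n(\Phi(b)-\Phi(a))\in\mathcal D(I)$.

Take $\gamma=1/(1000A^2m^3L)$. If Lemma 14 applied, accuracy under both distributions would force
$$\frac r{2mn}\le\frac{12m\gamma r}n+\frac{2Ar\sqrt{12m\gamma L}}n<\frac r{4mn},$$
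a contradiction. Hence $L\le3m\log(e/\gamma)\le Cm\log(2AL)$. ∎

The hypothesis holds for all piecewise smooth features, including any finite collection of shifts and rescalings of $\psi$. The roughness of $W$ on every interval is therefore essential to Theorem 8.

**The general case.** For arbitrary continuous features, we place observations at geometrically spaced scales. We need a linear relation among these scales whose coefficients are bounded and drop sharply after some index.

**Lemma 17.** *Let $T>1$, $J=3m+1$ and $v_1,\ldots,v_J\in\mathbb R^m$. There are an index $j_0$ and a relation $\sum_jw_jv_j=0$, with at most $m+1$ non-zero coefficients, such that*
$$w_{j_0}=1,\qquad|w_j|\le T\quad(j<j_0),\qquad|w_j|\le T^{-2}\quad(j>j_0).$$

**Theorem 18** (Lower bound). *Let $A\ge1$ and $n\ge250A^3L^2$. Any $m$-average estimator with factor $A$ has $m^2\log(2A)\ge cL$.*

*Proof.* Suppose that $m^2\log(2A)<cL$ for a small $c\le\log2$, so that $m\le\sqrt L$. Put
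$$N=\lceil16A^2L\rceil\le17A^2L,\qquad T=\sqrt{2N},\qquad\beta=(20A)^3.$$
Apply Lemma 17 to $v_j=\Phi(\beta^{2j})-\Phi(0)$. Let $j_*$ maximize $|w_j|\beta^j$ over $j\le j_0$, and note that $|w_{j_*}|\ge1$. Multiply the relation by $N/w_{j_*}$, keep the notation $w_j$ for the new coefficients, and set $n_j=\lfloor|w_j|\rfloor$. For $j>j_0$ we have $|w_j|\le1/2$, so $n_j=0$. Consequently
$$w_{j_*}=n_{j_*}=N,\qquad n_j\le\min\{NT,\,N\beta^{j_*-j}\}\quad\text{for all }j.\tag{7}$$

*Two samples.* At most $m$ of the $w_j$ are not integers. Applying Lemma 12 to the remainders gives points $a_q,b_q\in[0,\beta^{2J}]$ with
$$\sum_j\operatorname{sign}(w_j)\,n_jv_j+\sum_{q=1}^{2m}\big(\Phi(b_q)-\Phi(a_q)\big)=0.\tag{8}$$
Let the sample $\mathbf x^+$ contain the points $b_q$, and $n_j$ copies of $\beta^{2j}$ for each $j$ with $w_j>0$. Let $\mathbf x^-$ contain the points $a_q$, and $n_j$ copies of $\beta^{2j}$ for each $j$ with $w_j<0$. Each list has at most
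$$(m+1)NT+2m\le250A^3L^2\le n$$
entries. Pad both with zeros to length $n$. By (8), the two samples have the same averages.

*Two distributions.* Write $y_*=\beta^{2j_*}$. Construct $\mu^\pm$ from $\mathbf x^\pm$ as in Lemma 13, with $y_0=0$, giving a point $zy_*$ the weight $\gamma=1/\max\{1,z^2\}$. Each copy of this point contributes between $0$ and $\min\{z,1\}$ to each of $n\mathbf Ex/y_*$ and $n\mathbf Ex^2/y_*^2$.

The $N$ copies indexed by $j_*$ lie in $\mathbf x^+$ and contribute exactly $N$ to both quantities. By (7), all other points of either sample contribute at most
$$2N\sum_{t\ge1}\beta^{-t}+2m\le N/2.$$
The means and standard deviations therefore satisfy
$$\theta^+-\theta^-\ge\frac{Ny_*}{2n},\qquad\sigma^++\sigma^-\le\big(\sqrt{3/2}+\sqrt{1/2}\big)\,y_*\sqrt{\frac Nn}<2y_*\sqrt{\frac Nn}.$$
Since $N\ge16A^2L$, it follows that
$$\theta^+-\theta^->A(\sigma^++\sigma^-)\sqrt{L/n}.\tag{9}$$

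*The cost.* By (7), the cost of either sample is at most
$$\sum_{t\ge1}N\beta^{-t}\,4t\log\beta+2m(4J\log\beta+1)+(m+1)\big(1+\tfrac12\log(NT)\big).$$
The first term is at most $5N(\log\beta)/\beta\le L/2$. The other two total at most $C(m^2\log(2A)+m\log L)$. Using $\log L\le\sqrt L$, this is less than $L/2$ when $c$ is small enough.

Each sample, up to order, thus has probability greater than $\delta$ under its own distribution. The common output of the estimator must then lie within $A\sigma^\pm\sqrt{L/n}$ of $\theta^\pm$ for both signs. This contradicts (9). ∎

*Proof of Theorem 3.* The lower bounds follow from Theorems 18, 15 and 16, together with $m\ge1$. For the upper bounds, recall that $\sqrt{\ell/L}\le1.45$.

In case 1, some $k\le C(1+\sqrt{L/\log A})$ gives $B\le A/47$. Then $n\ge32B\ell$, and Theorem 8 gives factor $A$.

In case 2, some $k\le C(1+\sqrt{L/\log n})$ gives $B\le\sqrt n$. Since $\sqrt n\ge32\ell$, Proposition 9 applies.

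In case 3, take $k=\lceil465\max\{1,L/\log(AL)\}\rceil$. Considering $A\ge L$ and $A<L$ separately shows that $kA/465\ge\sqrt{AL}$. Hence $k\log(kA/465)\ge\ell$, that is, $5e^{\ell/k}/k\le A/93$. Proposition 10 then gives factor $A$. ∎

## 5 Conclusions

The number of fixed averages needed for sub-Gaussian estimation depends sharply on what is known in advance. One average suffices at the scale of a known second moment. The count is of order $1+\sqrt{L/\log n}$ given a variance bound, and of order $\sqrt L$ given nothing. In the last case the optimal features cannot be smooth on any interval.

Our upper bounds treat the averages as exact real numbers. We have not optimized the constants or studied numerical precision. Our lower bounds concern deterministic features fixed before the data are seen, so they do not cover adaptive recentering. The exact counts in the extreme range where $n$ is comparable to $L$ also remain open in cases 1 and 2 of Theorem 3.

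## A Technical appendix

### A.1 Additional proofs

**Moments and low frequencies.**

*Proof of Lemma 6.* Choose real numbers $a_1,\ldots,a_k$ that include all points of $S$, and let
$$\Pi(y)=y^{2k+4}\prod_{j=1}^k(y-a_j)^2.$$
This polynomial has degree $4k+4$ and is non-negative on $\mathbb R$. Let $H$ be the Hermite interpolant of $e^{\mathrm iy}$ at the zeros of $\Pi$, so that $\deg H<4k+4$. For real $y$, Hermite's remainder formula reads
$$e^{\mathrm iy}-H(y)=\frac{\Pi(y)}{2\pi\mathrm i}\int_\Gamma\frac{e^{\mathrm iz}\,dz}{\Pi(z)(z-y)},$$
where $\Gamma$ is the positively oriented boundary of the strip $|\operatorname{Im}z|\le k$. To obtain this form, use rectangles and let their vertical sides tend to infinity.

Thus $|e^{\mathrm iy}-H(y)|\le\kappa\Pi(y)$ on all of $\mathbb R$, where
$$\kappa=\frac1{2\pi k}\int_\Gamma\frac{|e^{\mathrm iz}|}{|\Pi(z)|}\,|dz|.$$
The measures $P$ and $Q$ agree on both $H$ and $\Pi$. Since $\Pi$ vanishes on $S$,
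$$|\varphi_P(1)-\varphi_Q(1)|\le2\kappa\int_{\mathbb R\setminus S}\Pi\,dP.$$

Now let $|y|\le k/5$ and $z\in\Gamma$. We have
$$\frac{|y-a_j|}{|z-a_j|}\le1+\frac{|z-y|}k\le\frac{3|z|}k,\qquad\text{so}\qquad\frac{\Pi(y)}{|\Pi(z)|}\le\Big(\frac35\Big)^{2k}\frac{y^4}{|z|^4}.$$
The integral of $|z|^{-4}$ along each line of $\Gamma$ is $\pi/(2k^3)$. Therefore
$$2\kappa\Pi(y)\le\cosh(k)\,(9/25)^k\,(y/k)^4\le(y/k)^4,$$
because $9e<25$. ∎

**Exact rounding.**

*Proof of Lemma 12.* Let $\mathcal S_q$ be the set of sums of $q$ chords. These sets are compact and increase with $q$. We first show that
$$v\in\mathcal S_q\quad\Longrightarrow\quad v/2\in\mathcal S_{\lfloor(q+m)/2\rfloor}.\tag{10}$$

Concatenate translates of the $q$ corresponding arcs of $\Phi$ into a continuous path $G:[0,1]\to\mathbb R^m$ from $0$ to $v$. For a unit vector $\xi\in\mathbb R^{m+1}$, put $t_j=\xi_1^2+\cdots+\xi_j^2$, with $t_0=0$, and
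$$f(\xi)=\sum_{j=1}^{m+1}\operatorname{sign}(\xi_j)\big(G(t_j)-G(t_{j-1})\big).$$
This map is continuous and odd, so it has a zero by the Borsuk–Ulam theorem.

At that zero, the $m$ cuts and the $q-1$ junctions of the path divide $[0,1]$ into at most $q+m$ intervals of positive length. The increment of $G$ over each is a chord. The positively signed increments sum to $v/2$, and so do the negatively signed ones. Taking the smaller family proves (10).

Reversing chords if necessary, we may assume $w_j\ge0$. By compactness, it suffices to treat $w_j\in[0,1)$ with finitely many binary digits. We use induction on the number of digits, the case of no digits being trivial.

Write $2w_j=\epsilon_j+w_j'$, where $\epsilon_j\in\{0,1\}$ and $w_j'\in[0,1)$ has one digit fewer. By the induction hypothesis, $2\sum_jw_jv_j\in\mathcal S_{2r+m}$. Then (10) gives $\sum_jw_jv_j\in\mathcal S_{r+m}$. ∎

**Probability of a prescribed sample.**

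*Proof of Lemma 13.* Put $n_0=n-\sum_{j\ge1}n_j$, and regard each draw as first selecting a label in $\{0,\ldots,r\}$. Label $0$ has probability at least $n_0/n$. So the label counts equal $(n_0,\ldots,n_r)$ with probability at least
$$\Big(\prod_{j\ge1}\gamma_j^{n_j}\Big)\,n!\prod_{j\ge0}\frac{(n_j/n)^{n_j}}{n_j!}=\Big(\prod_{j\ge1}\gamma_j^{n_j}\Big)\frac{\prod_{j\ge0}p(n_j)}{p(n)},$$
where $p(t)=e^{-t}t^t/t!$ and $p(0)=1$. The sequence $p$ is decreasing, so $p(n_0)\ge p(n)$. Stirling's inequality gives $p(t)\ge1/(e\sqrt t)$ for $t\ge1$, which completes the proof. ∎

**A relation with a sharp drop.**

*Proof of Lemma 17.* If all the $v_j$ vanish, the claim is trivial. Otherwise, identify their span with $\mathbb R^d$, where $1\le d\le m$.

For $0\le t\le J$, put $\alpha_j^t=T$ if $j\le t$, and $\alpha_j^t=T^{-2}$ if $j>t$. Let $D_t$ be the largest absolute determinant formed by $d$ of the vectors $\alpha_j^tv_j$. Then $D_J/D_0=T^{3d}<T^J$, so $D_{j_0}<TD_{j_0-1}$ for some $j_0$.

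Let $S$ be a set of indices attaining $D_{j_0-1}$. We have $j_0\notin S$, since otherwise $D_{j_0}\ge T^3D_{j_0-1}$. Expand
$$v_{j_0}=\sum_{j\in S}\zeta_j\,\alpha_j^{j_0-1}v_j.$$
Replacing $j\in S$ by $j_0$ shows that $D_{j_0}\ge T|\zeta_j|D_{j_0-1}$, so $|\zeta_j|<1$. Take $w_{j_0}=1$, $w_j=-\zeta_j\alpha_j^{j_0-1}$ for $j\in S$, and $w_j=0$ otherwise. ∎
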